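\documentclass[12pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\T{\mathbb{T}}
\newcommand\Lat{\mathbb{L}}
\newcommand\Lin{\mathcal{L}}
\newcommand\Sm{\mathcal{C}}
\newcommand\eps{\varepsilon}
\newcommand\nor[2]{\left\|#1\right\|_{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{hypo}{Assumption}

\title{Storing small smooth controls in the initial data:\\
the cubic Schr\"odinger equation near great circles of $S^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the cubic Schr\"odinger equation on $S^3$ over a bounded time interval, with a control compactly supported in an open set $\omega$ which is a union of great circles. We prove that every sufficiently small smooth controlled trajectory coincides outside $\omega$ with a smooth solution of the equation without control. In particular, any two small smooth states are joined by a free solution outside a given neighborhood of the equator. We also obtain nonzero free solutions which remain supported in a thin tube during any prescribed finite time. These statements have no analogue for the linear equation, and the first one fails if $\overline\omega$ contains no great circle. The proof is a Nash iteration based on resonances between Gaussian beams carried by the two Hopf fibrations.
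\end{abstract}

{\bf Key words.} Controllability, Nonlinear Schr\"odinger equation, Gaussian beams, Resonances, Nash iteration

\vspace{0.2cm}
{\bf AMS subject classifications.} 93B05, 35Q55, 35B60, 35B34

\tableofcontents

\section*{Introduction}

This article compares the solutions of the controlled cubic Schr\"odinger equation on the unit sphere $S^3\subset\R^4$,
\begin{equation}\label{controlled}
i\partial_t w+\Delta w=|w|^2w+g\quad\text{on }[0,T]\times S^3,
\end{equation}
with the \emph{free} solutions, that is, the solutions of
\begin{equation}\label{free}
i\partial_t u+\Delta u=|u|^2u\quad\text{on }[0,T]\times S^3.
\end{equation}
After the work of B. Dehman, P. G\'erard and G. Lebeau \cite{DGL} on surfaces, C. Laurent \cite{Laurent} proved that \eqref{controlled} is exactly controllable in $H^1$, in large time, when $g$ acts in a neighborhood $\omega$ of the equator $\{x_4=0\}$. He also showed that eigenfunctions concentrating on a great circle prevent exponential stabilization by any damping whose support misses that circle. Now his control region itself contains great circles, so waves can stay hidden in it. This suggests the following question. \emph{Can such hidden waves do the work of the control?} In other words, can the action of $g$ outside $\omega$ be reproduced exactly, with no control at all, by changing the initial datum inside $\omega$?

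For the linear equation the answer is no. Indeed $e^{it\Delta}$ is $2\pi$-periodic, so the state at time $2\pi$ outside $\omega$ does not depend on the datum inside $\omega$. We show that the cubic term changes the answer for small smooth trajectories. We write $\Sm=C^\infty([0,T]\times S^3)$, with its Fr\'echet topology.

\begin{theorem}\label{thmmain}
Let $T>0$, and let $F\subset\omega$ satisfy Assumption \ref{hypcircles} below. For every neighborhood $\mathcal U$ of $0$ in $\Sm$, there is a neighborhood $\mathcal V$ of $0$ in $\Sm$ with the following property. If $w\in\mathcal V$ solves \eqref{controlled} with $g$ supported in $[0,T]\times F$, then there is a solution $u\in\mathcal U$ of \eqref{free} such that
\[
u=w\quad\text{on }[0,T]\times(S^3\setminus\omega).
\]
\end{theorem}

\begin{hypo}\label{hypcircles}
The set $\omega\subset S^3$ is open, $F\subset\omega$ is compact, and each point of $F$ lies on a great circle contained in $\omega$.
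\end{hypo}

This holds for every compact $F\subset\omega$ in the following two cases:\\
- $\omega$ is a tube of any radius around a great circle;\\
- $\omega=\{|x_4|<\eta\}$, since through $x$ one can take a direction orthogonal to $x$ and to the fourth axis.

The second case gives an exact controllability statement in which no control appears.

\begin{theorem}\label{thmstates}
Let $T>0$ and let $\omega$ be an open neighborhood of $\{x_4=0\}$. For all $u_0,u_1$ in a small enough neighborhood of $0$ in $C^\infty(S^3)$, there is a smooth solution $u$ of \eqref{free} such that
\[
u(0)=u_0\quad\text{and}\quad u(T)=u_1\quad\text{on }S^3\setminus\omega.
\]
\end{theorem}

The first case, applied to a trajectory which starts from rest, gives free solutions which are exactly confined. The same trajectories show that great circles are needed.

\begin{theorem}\label{thmconfine}
Let $T>0$ and let $\omega\subset S^3$ be open.
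\begin{enumerate}
\item If $\omega$ contains a great circle, then every neighborhood of $0$ in $\Sm$ contains a nonzero solution of \eqref{free} which vanishes on $[0,T]\times(S^3\setminus\omega)$.
\item If $\overline\omega$ contains no great circle, then the conclusion of Theorem \ref{thmmain} is false for every compact $F\subset\omega$ with nonempty interior.
\end{enumerate}
\end{theorem}

The sign of the nonlinearity plays no role in the proofs. Smallness and the finiteness of $T$ are both used: the neighborhood $\mathcal V$ and the datum $u(0)$ depend on $T$. We do not know whether the results extend to large trajectories or to $T=+\infty$.

Let us compare with earlier work. Obtaining a controlled trajectory as the restriction of a free solution on a larger domain is an idea of D. Russell \cite{Russell}; see W. Littman and S. Taylor \cite{LT} for Schr\"odinger-type equations. It uses the escape of waves to infinity in $\R^n$. Also in $\R^n$, A. Enciso and D. Peralta-Salas \cite{EP} approximate local solutions of the linear equation by global ones. Here the manifold is closed, the exterior is replaced by a thin tube, and the agreement is exact.

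Concerning Theorem \ref{thmconfine}, C. Loyola \cite[Theorem 1.3]{Loyola} proved that a solution of \eqref{free} in the energy class is zero if it vanishes on $]0,T[\times\omega'$, where $\omega'$ is an open set meeting every geodesic. Our first assertion shows that this fails as soon as $\overline{\omega'}$ misses one great circle, although the linear equation has unique continuation from every open set. Solutions vanishing on open sets were recently constructed in planar domains by S. Filippas, C. Laurent and M. L\'eautaud \cite{FLL}, for linear equations with a potential designed together with the solution. G. M\'etivier \cite{Metivier} gave counterexamples to Holmgren's theorem for other analytic nonlinear problems; see the survey \cite{LL}. In our setting the metric and the equation are given.

We now describe the proof. Each torus at constant distance from a great circle is ruled by two families of great circles. Near such a torus we place some high-frequency eigenfunctions of very small amplitude, called \emph{pumps}, and a much smaller one, called the \emph{signal}. Their frequencies are chosen so that their interaction produces one prescribed low-frequency source. A chain of such resonances produces a source which is a polynomial in time, and this overcomes the periodicity. By using many neighboring tori we can cancel, in a thin layer, any small source of moderate frequency. The remaining error is cancelled in a thinner layer, with higher frequencies, and so on. One difficulty is that the pumps disturb $w$ by much more than the error which they help to cancel. They are therefore introduced one step in advance, and their effect is cancelled by the signals of the preceding layer.

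Several ingredients are borrowed. The iteration with smoothing is that of J. Nash \cite{Nash}. Replacing a force by an interaction of high frequencies goes back to A. Shnirelman \cite{Shnirelman}, and to M. Christ \cite{Christ} for rough solutions of Schr\"odinger equations; see A. Sarychev \cite{Sarychev} for the use of resonances in control. Layers accumulating on a hypersurface are classical in linear counterexamples to unique continuation, such as that of H. Kumano-go \cite{Kumanogo}. Concentrating spherical harmonics were used for the nonlinear equation by N. Burq, P. G\'erard and N. Tzvetkov \cite{BGT}.

\bigskip

We write $L=i\partial_t+\Delta$ and $P(u)=Lu-|u|^2u$. The linearization of $P$ at $w$ is the $\R$-linear operator
\[
\Lin v=P'(w)v=Lv-2|w|^2v-w^2\overline v.
\]
Smooth functions are extended across a boundary by Seeley's operator \cite{Seeley}, which is linear, real, and bounded on every $C^k$.

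\section{Some properties of oscillating functions}\label{sectosc}

We parametrize $S^3\subset\C^2$ by $(e^{i\theta_1}\cos s,e^{i\theta_2}\sin s)$. Then $s\in[0,\pi/2]$ is the distance to a great circle, and
\[
\Delta=\partial_s^2+2\cot(2s)\,\partial_s+\frac{\partial_{\theta_1}^2}{\cos^2s}+\frac{\partial_{\theta_2}^2}{\sin^2s}.
\]
We fix $T>0$, a number $s_*\in\,]0,\pi/2[$ such that $c_*=\cos 2s_*$ is transcendental, and a bounded subset $\mathcal B$ of $\Sm$ containing $0$. Until Section \ref{sectiteration}, $w$ is any element of $\mathcal B$; it need not solve an equation. The following integers depend only on $T$:
\begin{gather*}
J=2\lceil (T+1)/\pi\rceil+1,\qquad M=8J+4,\qquad Q=\max(M,10^4),\\
N_1=2QM+1,\qquad N_2=3^{2N_1}N_1.
\end{gather*}
The construction has two parameters: an integer $K\geq4J+1$, and a real number $\lambda$ which is large in terms of $K$. We set
\[
\Lambda=\lambda^{1/100},\qquad h=\Lambda^{-4},\qquad \eps=\lambda^{-K}.
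\]
Constants may depend on $T$, $s_*$, $\mathcal B$ and $K$. They never depend on $\lambda$, on $w\in\mathcal B$, or on the positions $\sigma$ and low frequencies $\mu$ introduced below.

Let $B\in\{1,\Lambda\}$; we call it the \emph{bandwidth}. A smooth function $f(t,\theta,s)$, defined for $s$ near $s_*$, is \emph{slow of size $A$} if, for all $\gamma$ and $k$,
\[
\left|(B^{-1}\partial_{t,\theta})^\gamma(\lambda^{-1/2}\partial_s)^kf\right|\leq C_{\gamma,k}A.
\]
Let $|\sigma-s_*|\leq9h$ and $y=\lambda^{1/2}(s-\sigma)$. We say that $f$ is a \emph{profile at $\sigma$ of size $A$} if it is supported in $|s-\sigma|\leq\lambda^{-1/4}$ and, for all $\gamma,k,l$,
\begin{equation}\label{profile}
\left|y^l(B^{-1}\partial_{t,\theta})^\gamma\partial_y^kf\right|\leq C_{\gamma,k,l}A.
\end{equation}
These are properties of families indexed by $\lambda$. In each statement, the constants of the conclusion depend on those of the hypotheses. A function satisfying \eqref{profile} without the support condition will be multiplied by a fixed cutoff function of $\lambda^{1/4}(s-\sigma)$. This changes it by $O(A\lambda^{-\infty})$, and we do not change its name.

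For $B=1$, we denote by $o(1)$ a profile of size $1$ with the following property. Given $\eta>0$ and one of the seminorms in \eqref{profile}, there is a neighborhood $\mathcal W$ of $0$ in $\Sm$, \emph{independent of $K$}, such that this seminorm is at most $\eta$ for $w\in\mathcal B\cap\mathcal W$ and $\lambda$ large (depending on $K$). We use the same notation for functions of $(t,\theta)$, with the $C^k$ norms.

\subsection{Inversion of the linearized operator}

A \emph{frequency} is a triple $\kappa=(m_1,m_2,\tau)\in\Z^3$, always with $m=O(\lambda)$ and $\tau=O(\lambda^2)$. We put
\[
e_\kappa=e^{i(m_1\theta_1+m_2\theta_2-\tau t)},\qquad
d_\sigma(\kappa)=\tau-\frac{m_1^2}{\cos^2\sigma}-\frac{m_2^2}{\sin^2\sigma}.
\]
We say that $\kappa$ is \emph{elliptic} if $|d_\sigma(\kappa)|\geq\lambda^2/C$, and \emph{of Hopf type} if
\[
|m|\geq\lambda/C\quad\text{and}\quad |m_1|\sin^2\sigma-|m_2|\cos^2\sigma=O(\lambda^{1/2}).
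\]
It is \emph{admissible} if one of $\pm\kappa$ is elliptic and the other is elliptic or of Hopf type. Since $\Lin$ couples $\kappa$ and $-\kappa$, we work with pairs $f=f_+e_\kappa+f_-e_{-\kappa}$, where $f_\pm$ are profiles at $\sigma$. Sizes and the symbol $o(1)$ refer to these two profiles.

\begin{lemma}\label{lemG}
Let $\kappa$ be admissible. There is an $\R$-linear operator $G$ on such pairs, jointly continuous in $(w,f)$ for fixed $\lambda$, with the following properties for $f$ of size $1$.
\begin{enumerate}
\item $Gf$ has size $B$, and $\Lin Gf-f$ has size $\eps^{N_1}$.
\item If both $\pm\kappa$ are elliptic, then $G(f_\pm e_{\pm\kappa})-f_\pm e_{\pm\kappa}/d_\sigma(\pm\kappa)$ has size $\lambda^{-9/4}$. In particular $Gf$ has size $\lambda^{-2}$.
\item The operator $G^0$ corresponding to $w=0$ does not couple $\kappa$ and $-\kappa$.
\item Let $B=1$. Then $G\,o(1)=o(1)$. If the bounds on $f$ are independent of $K$ for large $\lambda$, then so are those on $Gf$, and $Gf-G^0f=o(1)$.
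\end{enumerate}
\end{lemma}

\begin{proof}
We construct an operator $G_1$, independent of $K$, such that $\Lin G_1f-f$ has size $\lambda^{-1/4}$. We then take
\begin{equation}\label{neumann}
G=G_1\sum_{n<4KN_1}(1-\Lin G_1)^n.
\end{equation}
It is enough to define $G_1(fe_\kappa)$ for a single profile $f$. If $\kappa$ is elliptic, $\Lin(fe_\kappa)-d_\sigma(\kappa)fe_\kappa$ has size $\lambda^{3/2}$, and we take $G_1(fe_\kappa)=fe_\kappa/d_\sigma(\kappa)$.

Otherwise $\kappa$ is of Hopf type and $-\kappa$ is elliptic. Changing $\theta_2$ into $-\theta_2$ if necessary, we assume $m_1m_2>0$. Extend $f$ and $V=2|w|^2$ to $t\in[-1,T]$ so that they vanish near $t=-1$, and solve
\[
(L-V)v=fe_\kappa\quad\text{on }[-1,T]\times S^3,\qquad v(-1)=0.
\]
Complete the Hopf field $X_1=\partial_{\theta_1}+\partial_{\theta_2}$ into an orthonormal frame of Killing fields $X_1,X_2,X_3$, and consider the operators
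\begin{equation}\label{test}
B^{-1}(\partial_t+i\tau),\quad B^{-1}(\partial_{\theta_1}-im_1),\quad B^{-1}(\partial_{\theta_2}-im_2),\quad \lambda^{-1/2}X_2,\quad\lambda^{-1/2}X_3.
\end{equation}
The field $Z=\sin^2s\,\partial_{\theta_1}-\cos^2s\,\partial_{\theta_2}$ is smooth on $S^3$ and orthogonal to $X_1$. For $0<s<\pi/2$, the pairs $(\partial_s,Z)$ and $(X_2,X_3)$ are smooth frames of $X_1^\perp$. Moreover $Ze_\kappa=i\zeta e_\kappa$, where
\begin{equation}\label{zeta}
\zeta=m_1\sin^2s-m_2\cos^2s=(m_1+m_2)(\sin^2s-\sin^2\sigma)+O(\lambda^{1/2})
\end{equation}
and the last term is a constant. Hence each operator \eqref{test} maps $fe_\kappa$ to a function of the same form and size. Any product of these operators applied to $fe_\kappa$ is therefore $O(\lambda^{-1/4})$ in $L^\infty_tL^2(S^3)$.

The operators \eqref{test} commute with $L$, and their iterated commutators with $V$ are bounded functions. The $L^2$ estimate and an induction on $k$ give
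\[
\nor{Y_1\cdots Y_kv}{L^\infty_tL^2}\leq C_k\lambda^{-1/4}
\]
for all $Y_1,\dots,Y_k$ in the list \eqref{test}. This remains true if the $Y_j$ are combinations of these operators with coefficients bounded in $C^\infty(S^3)$. One such combination is $\lambda^{-1/2}\partial_s$, cut off near $s_*$. Another is the multiplication by $\lambda^{-1/2}\zeta$, because $B\leq\lambda^{1/2}$ and
\[
i\zeta=Z-\sin^2s\,(\partial_{\theta_1}-im_1)+\cos^2s\,(\partial_{\theta_2}-im_2).
\]
By \eqref{zeta}, $|y|\leq C(1+\lambda^{-1/2}|\zeta|)$. The Sobolev embedding in the variables $(B\theta,y)$ now shows that $e_{-\kappa}v$ satisfies \eqref{profile} near $s_*$, with $A=B$. After the cutoff, $\Lin v=fe_\kappa-w^2\overline v$ up to a term of size $O(\lambda^{-\infty})$. The term $w^2\overline v$ has the elliptic frequency $-\kappa$, so we can set
\[
G_1(fe_\kappa)=v+G_1(w^2\overline v).
\]
The error has size $B\lambda^{-1/2}\leq\lambda^{-1/4}$. This proves the first three assertions.

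For the last one, the terms with $n\geq1$ in \eqref{neumann} have size $\lambda^{-1/4}$, so only $G_1$ matters. Each seminorm of $G_1f$ is bounded by finitely many seminorms of $f$, independently of $K$. If $v^0$ is the function $v$ for $w=0$, then $L(v-v^0)=Vv$. The estimates above then hold for $v-v^0$ with an extra factor $\nor{w}{C^k}^2$, where $k$ depends on the seminorm.
\end{proof}

\subsection{Gaussian beams}

Let $k$ be an integer such that $k/\lambda$ tends to a nonzero limit $k_0$. A frequency of \emph{type I with momentum $k$} is a frequency $(m_1,m_2,k^2-1)$ such that
\begin{equation}\label{typeI}
m_1+m_2=k-\operatorname{sgn}k,\qquad m_1-m_2=k\cos2\sigma+O(\Lambda^2).
\end{equation}
\emph{Type II} is defined by exchanging the roles of $m_1+m_2$ and $m_1-m_2$. In both cases,
\[
|m_1|=|k|\cos^2\sigma+O(\Lambda^2),\qquad |m_2|=|k|\sin^2\sigma+O(\Lambda^2),\qquad |m_1|+|m_2|=|k|-1.
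\]
In particular $\kappa$ is of Hopf type. The associated \emph{beam} is
\[
\Psi_\kappa=\left(\frac{\cos s}{\cos\sigma}\right)^{|m_1|}\left(\frac{\sin s}{\sin\sigma}\right)^{|m_2|}e_\kappa.
\]
It is a spherical harmonic of degree $|k|-1$, so $L\Psi_\kappa=0$. The logarithm of its modulus has second derivative at most $-(|k|-1)$ in $s$. Together with Taylor's formula at $\sigma$, this gives, with $B=1$,
\[
\Psi_\kappa=\big(e^{-|k_0|y^2}+o(1)\big)e_\kappa.
\]
If $p$ is a polynomial on $[0,T]$, let $\Pi p(t)$ be the integral from $-1$ to $t$ of the extension of $p$ used in the last proof. On $[0,T]$, it is a primitive of $p$.

\begin{lemma}\label{lemsecular}
Let $\kappa$ be of type I or II, let $p$ be a polynomial and let $b>0$. There is a constant $c\neq0$, depending only on $b$ and $k_0$, such that
\[
G^0\big(p(t)e^{-by^2}e_\kappa\big)=\big(c\,\Pi p(t)\,e^{-|k_0|y^2}+o(1)\big)e_\kappa.
\]
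\end{lemma}

\begin{proof}
On functions with angular dependence $e^{im\cdot\theta}$, the lowest eigenvalue of $-\Delta$ is $\tau$. It is simple and its eigenfunction is the beam. The other eigenvalues exceed $\tau$ by at least $\lambda/C$. In Duhamel's formula, the projection on the beam gives the announced term, with
\[
c=-i\int e^{-(b+|k_0|)y^2}dy\Big/\int e^{-2|k_0|y^2}dy.
\]
An integration by parts in time shows that the rest is $O(\lambda^{-1})$ in $L^\infty_tL^2_y$. Since it is bounded in all the seminorms, it is $o(1)$ by interpolation.
\end{proof}

\section{Choice of the frequencies}

We use $J$ blocks of four pumps. After division by $\lambda$, the momenta in block $j$ will be close to $a_j,-a_j$ (type I) and $b_j,b'_j$ (type II). We set $\beta_0=0$ and $\beta_j=\beta_{j-1}+b_j+b'_j$, and we take
\begin{equation}\label{param}
\begin{split}
(a_1,b_1,b'_1)&=(q_1,\,1,\,-q_1^2),\\
(a_j,b_j,b'_j)&=\beta_{j-1}\,(1+q_jl_j,\ q_j-1,\ -1-2l_j-q_jl_j^2)\qquad(j\geq2),
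\end{split}
\end{equation}
with integer parameters $q_j,l_j$. A direct computation gives the two equivalent identities
\begin{equation}\label{resonance}
a_j^2=-b_jb'_j-\beta_{j-1}(b_j+b'_j),\qquad \beta_{j-1}^2=\beta_j^2+2a_j^2-b_j^2-b_j'^2.
\end{equation}
A \emph{label} is a vector $\alpha=(\alpha_{j1},\dots,\alpha_{j4})_{j\leq J}\in\Z^{4J}$, and $|\alpha|$ is its $\ell^1$ norm. The basis vectors are the labels of the single pumps. We put
\begin{gather*}
A_\alpha=\sum_j(\alpha_{j1}-\alpha_{j2})a_j,\qquad A'_\alpha=\sum_j(\alpha_{j3}b_j+\alpha_{j4}b'_j),\\
E_\alpha=\sum_j\big((\alpha_{j1}+\alpha_{j2})a_j^2+\alpha_{j3}b_j^2+\alpha_{j4}b_j'^2\big),\\
D_\alpha=E_\alpha-A_\alpha^2-A_\alpha'^2-2c_*A_\alpha A'_\alpha.
\end{gather*}
Let $\gamma_j$ be the label equal to $(1,1,-1,-1)$ in the blocks $1,\dots,j$ and to $0$ in the others. For $\alpha=-\gamma_j$, we have $(A_\alpha,A'_\alpha,E_\alpha)=(0,\beta_j,\beta_j^2)$.

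\begin{lemma}\label{lemgeneric}
The parameters can be chosen so that, for $1\leq j\leq J$, the numbers $a_j,b_j,b'_j,\beta_j$ are nonzero, $|b_j|\notin\{|b'_j|,|\beta_{j-1}|\}$, and the following holds. If $0<|\alpha|\leq N_2$ and $D_\alpha=0$, then either
\begin{enumerate}
\item[(i)] $\alpha$ is the label of a single pump of type II, or one of the $-\gamma_j$; or
\item[(ii)] $\alpha$ has only one nonzero block, of the form $(n,n',0,0)$ with $n+n'=(n-n')^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply the first block by one more parameter $l_1$. The $2J$ polynomials $b_j,b'_j$ in the parameters are then algebraically independent, and so are the $J$ polynomials $a_j$. Consider the finitely many polynomials
\[
a_j,\quad b_j,\quad b'_j,\quad \beta_j,\quad b_j\pm b'_j,\quad b_j\pm\beta_{j-1},\quad A_\alpha,\quad A'_\alpha,\quad E_\alpha-A_\alpha^2-A_\alpha'^2 ,
\]
where $|\alpha|\leq N_2$. Choose integer parameters at which none of them vanishes, except those which vanish identically. By homogeneity we may take $l_1=1$.

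Suppose $D_\alpha=0$. Since $c_*$ is irrational, one of $A_\alpha,A'_\alpha$ vanishes identically, and $E_\alpha\equiv A_\alpha^2+A_\alpha'^2$. If $A'_\alpha\equiv0$, only pumps of type I occur, and the independence of the $a_j$ gives (ii).

If $A_\alpha\equiv0$, then $\alpha_{j1}=\alpha_{j2}$ for all $j$. Let $(k,k,n,n')$ be the last nonzero block, and let $j$ be its index. By \eqref{resonance}, the terms of degree two in $(b_j,b'_j)$ give
\[
nb_j^2+n'b_j'^2-2kb_jb'_j=(nb_j+n'b'_j)^2.
\]
So $n,n'\in\{0,1\}$ and $k=-nn'$. In particular $(n,n')\neq(0,0)$, and $A'_\alpha\not\equiv0$. Let $\alpha^0$ be the label in the list (i) with the same last block, and let $\alpha^1=\alpha-\alpha^0$. Then
\[
E_{\alpha^1}\equiv A_{\alpha^1}'^2+2A'_{\alpha^1}A'_{\alpha^0}.
\]
Here only $A'_{\alpha^0}$ involves $(b_j,b'_j)$. Hence $A'_{\alpha^1}\equiv0$ and $E_{\alpha^1}\equiv0$. By what we have just proved, this forces $\alpha^1=0$.
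\end{proof}

These parameters are now fixed; they depend only on $T$. Let
\[
\Lat=\{(m_1,m_2,\tau)\in\Z^3:\ \tau\equiv m_1+m_2 \bmod 2\}.
\]

\begin{lemma}\label{lemfreq}
Let $\mu\in\Lat$ with $|\mu|\leq\Lambda^2$, and let $|\sigma-s_*|\leq9h$. For $1\leq j\leq J$, there are frequencies $\kappa_{j1},\kappa_{j2}$ of type I and $\kappa_{j3},\kappa_{j4},\nu_j$ of type II, with momenta $\lambda(a_j,-a_j,b_j,b'_j,\beta_j)+O(\lambda^{1/2})$, such that
\begin{equation}\label{exact}
\nu_{j-1}=\nu_j+\kappa_{j1}+\kappa_{j2}-\kappa_{j3}-\kappa_{j4},\qquad\text{where }\nu_0=\mu.
\end{equation}
For $0<|\alpha|\leq N_2$, the frequencies $\alpha\cdot\kappa$ and $\alpha\cdot\kappa\pm\mu$ are admissible, and $\lambda^{-2}d_\sigma$ at these frequencies tends to $D_\alpha$.
\end{lemma}

\begin{proof}
Let $\tau$ be the last component of $\mu$. Write $\tau+1=2n+p$ with $p\in\{0,1\}$, and let $l=\lfloor\lambda^{1/2}\rfloor$. For the four pumps of the first block we take the momenta
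\[
k_3=l(l+p)-n,\quad k_1=q_1k_3+l,\quad k_2=-k_1-p,\quad k_4=-q_1^2k_3-q_1(2l+p)-1,
\]
and for $\nu_1$ we take $k_3+k_4$. Since $k_3k_4+k_1(k_1+p)=n$, we get
\[
(k_3+k_4)^2+k_1^2+k_2^2-k_3^2-k_4^2=\tau+1.
\]
For the other blocks we use \eqref{param}, starting from $k_3+k_4$ in place of $\beta_1$. By \eqref{resonance}, the last component of \eqref{exact} holds for every $j$.

We choose the angular components by induction on $j$. For $\nu_j$, $\kappa_{j2}$ and $\kappa_{j4}$, we make the error in \eqref{typeI} (or its analogue for type II) bounded. Then \eqref{exact} determines $m_1-m_2$ for $\kappa_{j1}$, and $m_1+m_2$ for $\kappa_{j3}$. These integers have the right parity, because $\mu\in\Lat$ and $k^2-1\equiv k-\operatorname{sgn}k$ modulo $2$. They are within $O(\Lambda^2)$ of the required values, because the momenta of each type balance in \eqref{exact} up to $O(1)$.

For the frequency $\alpha\cdot\kappa$ we have
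\[
m/\lambda\to\big((A_\alpha+A'_\alpha)\cos^2s_*,\,(A_\alpha-A'_\alpha)\sin^2s_*\big),\qquad \tau/\lambda^2\to E_\alpha,
\]
which gives the limit $D_\alpha$. So the frequency is elliptic if $D_\alpha\neq0$. Suppose $D_\alpha=0$. In case (i) of Lemma \ref{lemgeneric}, $\alpha\cdot\kappa$ is within $O(\Lambda^2)$ of a frequency of type II. In case (ii), it is a combination of frequencies of type I, and $n\neq n'$. In both cases it is of Hopf type, and $D_{-\alpha}=-2(A_\alpha^2+A_\alpha'^2)\neq0$. Adding $\pm\mu$ changes none of this.
\end{proof}

\section{Pumps and signals}

A \emph{cell} is a pair $(\mu,\iota)$ with $\mu\in\Lat$, $|\mu|\leq\Lambda^2$ and $\iota\in\{1,2\}$. Let $\sigma_1=s_*-4h$ and $\sigma_2=s_*-5h$. To each cell we assign a position $\sigma$ within $C\Lambda^6\lambda^{-1/4}$ of $\sigma_\iota$, so that different positions are at least $3\lambda^{-1/4}$ apart. Note that $\Lambda^6\lambda^{-1/4}/h\to0$. Each cell has its own frequencies, given by Lemma \ref{lemfreq}. We also use the word cell for the region $|s-\sigma|\leq\lambda^{-1/4}$.

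An \emph{expansion} of size $A$ and degree $n$ is a function given as a sum
\[
f=f_0+\sum_{\text{cells}}\ \sum_{0<|\alpha|\leq n}f_\alpha e_{\alpha\cdot\kappa},
\]
where $f_0$ is slow of size $A$, and each $f_\alpha$ is a profile of size $A$ at the position of its cell. We call $f_0$ the slow part and the rest the fast part. The cells are disjoint, so in a product the sizes multiply and the degrees add. We have
\begin{equation}\label{Ck}
\nor{f}{C^k}\leq C_kA\lambda^{2k}.
\end{equation}
If $n\leq N_2$, the operator $G$ acts on the fast part term by term. For the slow parts we use
\[
If(s)=\int_{s_*}^s(s-s')f(s')\,ds'.
\]

\subsection{Adding the pumps}

\begin{prop}\label{proppumps}
There is a function $W=\sum_{n=1}^{N_1}\eps^nW_n$, defined for $s\geq s_*-3h^{1/Q}$ and equal to zero for $s\geq s_*-3h$, with the following properties for $B=1$.
\begin{enumerate}
\item $W_n$ is an expansion of size $1$ and degree $n$, and $W_1=\sum(\Psi_\kappa-G\Lin\Psi_\kappa)$, where the sum runs over all the pumps of all the cells.
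\item $P(w+W)-P(w)$ is an expansion of size $\eps^{N_1}$.
\item In the region $s\leq s_*-6h$, all the derivatives of $W$ are $O(\eps)$. For fixed $\lambda$, they tend to $0$ there as $w\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $\Lin\Psi_\kappa$ has size $1$, $W_1$ has size $1$ and $\Lin W_1$ has size $\eps^{N_1}$. For $n\geq2$, let $f_n$ be the coefficient of $\eps^n$ in $2w|W|^2+\overline wW^2+|W|^2W$. It only involves $W_1,\dots,W_{n-1}$, and it is an expansion of size $1$ and degree $n$. We have to solve $\Lin W_n=f_n$ up to a term of size $\eps^{N_1}$.

For the fast part we apply $G$. If $f$ is slow of size $1$, then $If$, $\partial_sIf$ and hence $\Lin If-f$ are slow of size $h^{1/Q}$. So for the slow part we apply $I\sum_{k<k_0}(1-\Lin I)^k$, with $k_0$ large in terms of $K$. These operations preserve vanishing for $s\geq s_*-3h$. This proves the first two assertions.

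There is no cell in $s\leq s_*-6h$. If a slow function of size $1$ has all its derivatives bounded in that region, the same holds for its image by $I$. By induction, this is true for every $W_n$. Finally, when $w=0$, the entries of each label occurring in $W$ add up to $1$, by assertion 3 of Lemma \ref{lemG}. So $W$ has no slow part in that case. For fixed $\lambda$, $W$ depends continuously on $w$, and the last claim follows.
\end{proof}

\subsection{The source emitted by a cell}

Let $p_j=\Pi^{j-1}1$. It is a polynomial of degree exactly $j-1$. The next result is the main step of the article.

\begin{prop}\label{propemit}
For each cell $(\mu,\iota)$, each $1\leq j\leq J$ and each $z\in\C$, there are functions $v$, $S$, $R$, supported in the cell and $\R$-linear in $z$, such that
\[
P'(w+W)v=S+R.
\]
With $B=1$, they have the following form. First,
\begin{equation}\label{source}
S=\lambda^{1/2}\Big(z\,p_j(t)\Gamma_j(y)\,e_\mu+|z|\,o(1)e_\mu+|z|\,o(1)e_{-\mu}\Big),
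\end{equation}
where $\Gamma_j$ is a fixed Gaussian of integral $1$. Second, $v$ and $R$ are of the form $f^+e_\mu+f^-e_{-\mu}$, where $f^\pm$ are expansions. For $v$, they have size $|z|\eps^{-4J-1}$ and degree $8J$. For $R$, they have size $|z|\eps^{1/2}$ and degree $3N_1$.
\end{prop}

\begin{proof}
Write $P'(w+W)=\Lin-\sum_{n\geq1}\eps^n\mathcal M_n$. Then $\mathcal M_nv=m_nv+m'_n\overline v$, where $m_n$ and $m'_n$ are expansions of size $1$ and degree $n$. For $|z|=1$, we start from the signal
\[
v_0=z\Psi_{\nu_j}-G\Lin(z\Psi_{\nu_j}).
\]
For $1\leq n\leq4j$, we set $f_n=\sum_{k<n}\mathcal M_{n-k}v_k$. Since $\nu_j=\mu-\gamma_j\cdot\kappa$, the frequencies occurring in $f_n$ are of the form $\pm(\mu+\alpha\cdot\kappa)$ with $|\alpha+\gamma_j|\leq n$. We let $v_n$ be the image by $G$ of the terms with $\alpha\neq0$.

As $|\gamma_j|=4j$, the label $\alpha=0$ occurs only for $n=4j$. Let $\Sigma$ be the corresponding part of $f_{4j}$. Then
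\[
P'(w+W)\sum_{n\leq4j}\eps^nv_n=-\eps^{4j}\Sigma+\text{terms of size }\eps^{4j+1}.
\]
We claim that, for some constant $C_j\neq0$,
\begin{equation}\label{claim}
\Sigma=\lambda^{-2j}\big(C_jz\,p_j(t)\Gamma_j(y)e_\mu+o(1)e_\mu+o(1)e_{-\mu}\big).
\end{equation}
The proposition follows on replacing $z$ by $-z\eps^{-4j}\lambda^{2j+1/2}/C_j$, because $\lambda^{2J+1/2}\leq\eps^{-1/2}$.

\medskip
\emph{First step: description by trees.} In every term of $\Sigma$, the label goes from $-\gamma_j$ to $0$ with only $4j$ pumps, so there is no cancellation between the labels of these pumps. In particular the slow parts of the $W_n$ do not enter. Unfolding the definitions of $W_n$ and $v_n$, we write $\Sigma$ as a finite sum indexed by rooted trees, with the following rules.
\begin{itemize}
\item Each vertex multiplies three inputs, one of which is conjugated. At most one of the three inputs is $w$.
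\item The leaves are copies of $w$, a component of $v_0$, and a component of the term of $W_1$ attached to each of the $4j$ pumps of the blocks $1,\dots,j$. The signal and each of these pumps occur exactly once.
\item Each inner edge applies $G$ and keeps one of the two components.
\end{itemize}
An inner edge divides the tree in two. Let $\mathcal A$ be the set of pumps on the side which does not contain the signal. It is nonempty, and the label carried by the edge is $\pm\gamma_j\mathbf 1_{\mathcal A}$. Call the edge \emph{special} if $\mathcal A$ is a single pump, or the union $\mathcal A_k$ of the blocks $1,\dots,k$ for some $k\leq j$. By Lemmas \ref{lemgeneric} and \ref{lemG}, an inner edge which is not special gains a factor $\lambda^{-2}$, and a special edge costs a bounded factor.

\medskip
\emph{Second step: each tree has at least $j$ inner edges which are not special.} Let $0=k_0<k_1<\dots<k_q=j$ consist of $0$, $j$, and the indices $k$ such that $\mathcal A_k$ is attached to an edge. The leaf edge of the signal counts as an edge with set $\mathcal A_j$. Cut all the special edges.

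For $1\leq n\leq q$, take the edge with set $\mathcal A_{k_n}$ which is farthest from the signal, and consider the piece lying just beyond it. These $q$ pieces are distinct. Each other end of the $n$-th piece leads to no pump, to one pump, or to a set $\mathcal A_k$ with $k\leq k_{n-1}$. So this piece has at least $4(k_n-k_{n-1})+1$ ends. A piece with $l$ inner edges has $2l+4$ ends, hence
\[
l\geq2(k_n-k_{n-1})-1.
\]
Summing over $n$, we find at least $2j-q\geq j$ inner edges which are not special. Every tree therefore has size $\lambda^{-2j}$, and size $\lambda^{-2j-2}$ unless $q=j$.

The trees with a leaf $w$ give $\lambda^{-2j}o(1)$. In the other trees, by assertions 2 and 4 of Lemma \ref{lemG}, replacing $w$ by $0$ causes an error $\lambda^{-2j}o(1)$. So it is enough to prove \eqref{claim} for $w=0$.

\medskip
\emph{Third step: the main term.} Let $w=0$. Each side of an inner edge has an odd number of ends, counting the root. Hence the side containing $\mathcal A_k$ contains the root. The trees with $q=j$ are thus chains of $j$ pieces with two vertices each. For $k=j,j-1,\dots,1$, the $k$-th piece combines a wave of frequency $\nu_k$ with the four pumps of block $k$. It produces a source of frequency $\nu_{k-1}$, to which $G^0$ is applied if $k>1$.

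Write $a,b,b'$ for $a_k,b_k,b'_k$. Let $\mathbf e,\mathbf e'$ be unit vectors of $\R^2$ with $\mathbf e\cdot\mathbf e'=c_*$. According to their signs in \eqref{exact}, the five waves form two groups, represented by the vectors
\[
\{\beta_k\mathbf e',\,a\mathbf e,\,-a\mathbf e\}\quad\text{and}\quad\{b\mathbf e',\,b'\mathbf e'\}.
\]
The first vertex combines two vectors $\xi_1,\xi_2$ of one group with one vector $\xi_3$ of the other. There are nine choices. The inner edge then divides by $\lambda^2D$, where
\[
D=|\xi_1|^2+|\xi_2|^2-|\xi_3|^2-|\xi_1+\xi_2-\xi_3|^2=-2(\xi_1-\xi_3)\cdot(\xi_2-\xi_3).
\]
Each vertex gives a combinatorial factor $2$. So, if the incoming wave has the profile $p(t)e^{-|\beta_k|y^2}+o(1)$, the source has the profile
\[
\lambda^{-2}\Big(4\Big(\sum\frac1D\Big)\,p(t)\,e^{-(|\beta_k|+2|a|+|b|+|b'|)y^2}+o(1)\Big).
\]
By \eqref{resonance}, the nine denominators are
\begin{gather*}
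2(a^2-b^2),\qquad 2(a^2-b'^2),\qquad -2(b-\beta_k)(b'-\beta_k),\\
2(\beta_k-b)(b\pm ac_*),\qquad 2(\beta_k-b')(b'\pm ac_*),\qquad 2(b+b')(\beta_{k-1}\pm ac_*).
\end{gather*}
They are nonzero, since the edge is not special. Thus $\sum1/D$ is a rational function of $c_*$ with rational coefficients. By Lemma \ref{lemgeneric}, exactly one of its terms has a pole at $b/a$, so this function is not identically zero. Since $c_*$ is transcendental, $\sum1/D\neq0$. Applying Lemma \ref{lemsecular} $j-1$ times, we obtain \eqref{claim}.
\end{proof}

\section{Solvability in a thin layer}

In this section $B=\Lambda$, and the \emph{layer} is the region $s_*-9h\leq s\leq s_*-h$.

\subsection{Linear equation}

We first check that the functions $p_j(t)e_\mu$ span all smooth functions on $[0,T]\times\T^2$.

\begin{lemma}\label{lemdecomp}
Every $f\in C^\infty([0,T]\times\T^2)$ can be written
\[
f=\sum_{j=1}^J\sum_{\mu\in\Lat}z_{\mu,j}\,p_j(t)e_\mu,
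\]
where the $z_{\mu,j}$ are linear in $f$ and $|z_{\mu,j}|\leq C_k(1+|\mu|)^{-k}\nor{f}{C^k}$ for all $k\geq0$. The constants $C_k$ depend only on $k$ and $T$.
\end{lemma}

\begin{proof}
Extend $f$ to a function supported in $-1<t<T+1$. Let $\vartheta$ be the translation of $(t,\theta_1,\theta_2)$ by $(\pi,\pi,\pi)$. The $e_\mu$, $\mu\in\Lat$, form a Fourier basis of the $\vartheta$-invariant functions on $\R\times\T^2$. Let $q$ be the polynomial of degree $J-1$ with $q(0)=1$ and $q(n\pi)=0$ for $0<|n|\leq(J-1)/2$. Write $q(t'-t)=\sum_jp_j(t)q_j(t')$. For $t\in[0,T]$,
\[
f=\sum_{n\in\Z}q(n\pi)\,f\circ\vartheta^n=\sum_jp_j(t)\sum_{n\in\Z}(q_jf)\circ\vartheta^n.
\]
It remains to expand the inner sums in Fourier series.
\end{proof}

We say that a family $z=(z_{\mu,\iota,j})$ has size $A$ if $|z_{\mu,\iota,j}|\leq C_kA(1+|\mu|/\Lambda)^{-k}$ for all $k$. If it is supported in $|\mu|\leq\Lambda^2$, we let $S(z)$ be the sum of the corresponding sources \eqref{source}. The factors $z_{\mu,\iota,j}e_{\pm\mu}$ are slow of size $A$, uniformly in $\mu$. So the sums over the cells of the functions $v$, $S$, $R$ of Proposition \ref{propemit} are expansions, of sizes $A\eps^{-4J-1}$, $A\lambda^{1/2}$ and $A\eps^{1/2}$, and $S(z)$ is slow.

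\begin{lemma}\label{lemslow}
There is a neighborhood $\mathcal W$ of $0$ in $\Sm$, independent of $K$, such that the following holds for $w\in\mathcal B\cap\mathcal W$ and $\lambda$ large. Let $f$ be slow of size $1$ and supported in the layer. Then there are a family $z$ of size $1$ and a slow function $v$ of size $1$, supported in the layer, such that $\Lin v+S(z)-f$ is slow of size $\eps$.
\end{lemma}

\begin{proof}
It suffices to obtain an error of size $\Lambda^{-1}$, and to repeat the construction $100K$ times.

Let $\xi_1,\xi_2$ be the affine functions of $s$ with $\xi_\iota(\sigma_{\iota'})=\delta_{\iota\iota'}$. They are bounded on the layer. By Lemma \ref{lemdecomp}, the moments $\int f\xi_\iota\,ds$ are represented by a family $z^f$ of size $h$, indexed by all $\mu\in\Lat$. By \eqref{source}, the source with indices $(\mu,\iota,j)$ and coefficient $z\in\C$ has the moments
\[
\int S\,\xi_{\iota'}\,ds=z\,\delta_{\iota\iota'}\,p_j(t)e_\mu+|z|\,o(1)e_\mu+|z|\,o(1)e_{-\mu}.
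\]
Expand the functions $o(1)$ by Lemma \ref{lemdecomp}. Since $\Lat$ is a group, the moments of $S(z)$ are represented by $z+\mathcal Ez$, where $\mathcal E$ is $\R$-linear. Its entries from $\mu$ to $\mu'$ are bounded by
\[
\sum_\pm\min\big(\eta\,(1+|\mu'\pm\mu|)^{-4},\ C_k(1+|\mu'\pm\mu|)^{-k}\big)\quad\text{for all }k.
\]
Here $\eta$ is as small as we wish if $\mathcal W$ is small and $\lambda$ is large. We also have
\[
\frac{(1+|\mu'|/\Lambda)^k}{(1+|\mu|/\Lambda)^k}\leq1+C_k\Lambda^{-1}(1+|\mu'\pm\mu|)^k.
\]
Hence, on $\ell^\infty$ with the weight $(1+|\mu|/\Lambda)^k$, the norm of $\mathcal E$ is at most $C\eta+C_k/\Lambda$, with $C$ depending only on $J$. We fix $\mathcal W$ so that $C\eta\leq1/4$.

The system $z+\mathcal Ez=z^f$, restricted to $|\mu|\leq\Lambda^2$, then has a unique solution, which is $O(h)$ in $\ell^\infty$. It is also $O(h)$ in each weighted norm. Indeed, if $\Lambda\geq4C_k$ the Neumann series converges in that norm, and otherwise the weight is bounded on $|\mu|\leq\Lambda^2$. So $z$ has size $h$. The equations with $|\mu|>\Lambda^2$, which we left out, contribute $O(\lambda^{-\infty})$ to the moments in every $C^k$ norm.

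Let $f'$ be $f-S(z)$, corrected by a term of size $O(\lambda^{-\infty})$ supported in the layer so that both moments vanish. Then $v=If'$ is supported in the layer, and $\partial_s^2v=f'$. The function $f'$ is slow of size $h\lambda^{1/2}$. Since $\sum|z_{\mu,\iota,j}|(1+|\mu|/\Lambda)^k\leq C_kh\Lambda^3$, we also have
\[
\int\left|(\Lambda^{-1}\partial_{t,\theta})^\gamma f'\right|ds\leq C_\gamma h\Lambda^3.
\]
Therefore $\partial_sv$ is slow of size $h\Lambda^3$ and $v$ is slow of size $h^2\Lambda^3$. It follows that $\Lin v-f'$ has size $h\Lambda^3+h^2\Lambda^5\leq2\Lambda^{-1}$.
\end{proof}

\subsection{Nonlinear equation}

\begin{prop}\label{proplayer}
Let $w\in\mathcal B\cap\mathcal W$ and let $\lambda$ be large. Let $\phi$ be slow of size $\eps^M$ on the layer, and let $f$ be slow of size $\lambda\eps^M$ and supported in the layer. Then there is an expansion $v$ of size $\eps$, supported in the layer, such that
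\[
\Phi(v):=P(w+W+\phi+v)-P(w+W+\phi)+f
\]
is an expansion of size $\eps^{N_1}$.
\end{prop}

\begin{proof}
Let $R$ be an expansion of size $A$ and degree $n\leq N_2$, supported in the layer. Apply $G$ to its fast part and Lemma \ref{lemslow} to its slow part, and add the functions $v$ which Proposition \ref{propemit} associates with the resulting family $z$. We obtain an expansion $v'$, supported in the layer, of size $A\eps^{-4J-1}$ and degree $\max(n,8J)$. The coefficients of $P'(w+W)-\Lin$ have size $\eps$, and $\eps\Lambda\leq\eps^{1/2}$. Hence
\begin{equation}\label{approxinverse}
P'(w+W)v'-R\quad\text{has size }A\eps^{1/2}.
\end{equation}

We construct $v_k$ of size $\eps^{4J+2}$ and degree $3^kN_1$, such that $\Phi(v_k)$ has size $A_k=\eps^{M-1+k/2}$ and degree $3^kN_1$. We start with $v_0=0$. Given $v_k$, take $R=\Phi(v_k)$ and $v_{k+1}=v_k-v'$. The size of $v'$ is $A_k\eps^{-4J-1}\leq\eps^{4J+2}$. The difference between $\Phi(v_{k+1})$ and $R-P'(w+W)v'$ is a sum of cubic terms. Up to conjugation, each of them has one factor $v'$ and another factor among $\phi$, $v_k$, $v'$. So this difference has size $A_k\eps$, and by \eqref{approxinverse} $\Phi(v_{k+1})$ has size $A_{k+1}$. Its degree is at most $3^{k+1}N_1$. We stop after $2N_1$ steps, so that all the degrees remain at most $N_2$.
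\end{proof}

\section{Removal of the control}\label{sectiteration}

We deduce Theorems \ref{thmmain} and \ref{thmstates} from a statement about one tube.

\begin{prop}\label{proptube}
Let $0<\rho<\rho'<\pi/2$. For every neighborhood $\mathcal U$ of $0$ in $\Sm$, there is a neighborhood $\mathcal V$ of $0$ with the following property. If $w,g\in\mathcal V$ and $g$ is supported in $\{s\leq\rho\}$, then there is $u\in\mathcal U$ such that $P(u)=P(w)-g$, and $u=w$ for $s\geq\rho'$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{proptube} $\Rightarrow$ Theorems \ref{thmmain} and \ref{thmstates}]
By Assumption \ref{hypcircles}, $F$ is covered by finitely many open tubes around great circles, each contained in a larger concentric tube included in $\omega$. A partition of unity gives $g=g_1+\dots+g_n$, with $g_k$ supported in the $k$-th tube. These functions tend to $0$ with $w$, since $g=P(w)$. We apply the proposition $n$ times, after rotations, to remove $g_1,\dots,g_n$ in turn. The neighborhoods are chosen in the reverse order. This proves Theorem \ref{thmmain}.

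For Theorem \ref{thmstates}, choose $\eta>0$ with $\{|x_4|<2\eta\}\subset\omega$, and let $F=\{|x_4|\leq\eta\}$. Lemma \ref{lemsmooth} of the Appendix gives a small smooth trajectory from $u_0$ to $u_1$ with a control supported in $F$. We apply Theorem \ref{thmmain} to it, with the open set $\{|x_4|<2\eta\}$.
\end{proof}

Away from the layers, the errors will be removed by solving a Cauchy problem.

\begin{lemma}\label{lemcauchy}
Let $U,R\in\Sm$, with $\nor{U}{C^2}\leq C_0$ and $\nor{R}{C^2}\leq\delta$. If $\delta$ is small in terms of $C_0$ and $T$, there is $r\in\Sm$ such that
\[
P(U+r)=P(U)-R,\qquad \nor{r}{C^0}\leq C(C_0,T)\,\delta.
\]
If moreover $\nor{U}{C^k}+\nor{R}{C^k}\leq C_k\Theta^k$ for all $k$, with $\Theta\geq1$, then $\nor{r}{C^k}\leq C'_k\Theta^{6k}$, where the $C'_k$ do not depend on $\Theta$.
\end{lemma}

\begin{proof}
We solve $Lr=|U+r|^2(U+r)-|U|^2U-R$ with $r(0)=0$. Since $H^2(S^3)$ is an algebra, Gronwall's lemma and a continuity argument give a solution on $[0,T]$ with $\nor{r(t)}{H^2}\leq C\delta$. The tame estimate $\nor{|v|^2v}{H^k}\leq C_k\nor{v}{L^\infty}^2\nor{v}{H^k}$ then shows that $r$ is smooth and that $\nor{r(t)}{H^k}\leq C\Theta^k$. So a space derivative of order $k\geq1$ is $O(\Theta^{k+2})=O(\Theta^{3k})$. By the equation, each time derivative costs at most a further factor $\Theta^6$.
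\end{proof}

\begin{proof}[Proof of Proposition \ref{proptube}]
Since $\Sm$ is metrizable, it is enough to consider a sequence of pairs $(w,g)$ tending to $0$, and to find $u\in\mathcal U$ for all its terms but finitely many. We let $\mathcal B$ consist of $0$ and of the functions in this sequence. We choose $s_*\in\,]\rho,\rho'[$ as in Section \ref{sectosc}. We may assume $w\in\mathcal W$, and we put $f=P(w)-g$.

We use parameters $\lambda_n$, $K_n$ with $\lambda_{n+1}=\lambda_n^Q$ and $K_n\leq K_{n+1}\leq K_n+1$; they will be chosen at the end. Let $\Lambda_n$, $h_n$, $\eps_n$, $W^{(n)}$ be the corresponding objects. Thus $W^{(n)}$ is defined for $s\geq s_*-3h_{n-1}$. We assume $s_*-3h_0>\rho$. We need three cutoffs, which are fixed functions of $(s-s_*)/h_n$:
\begin{itemize}
\item $\chi_n=1$ for $s\leq s_*-8h_n$, and $\chi_n=0$ for $s\geq s_*-7h_n$;
\item $\chi'_n=0$ for $s\leq s_*-3h_n$, and $\chi'_n=1$ for $s\geq s_*-2h_n$;
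\item $\chi''_n=1$ for $s_*-8h_n\leq s\leq s_*-2h_n$, and $\chi''_n$ is supported in the $n$-th layer.
\end{itemize}
We construct functions
\[
U_1=w+\chi'_0W^{(1)},\qquad U_{n+1}=U_n+V_n+\chi'_nW^{(n+1)},
\]
where $V_n$ is supported in $s\leq s_*-h_n$, such that
\begin{align}
\nor{P(U_n)-f}{C^2}&\leq\eps_n^M,\label{ind1}\\
\nor{\chi'_{n-1}W^{(n)}}{C^k}+\nor{V_n}{C^k}&\leq C(k,K_n)\,\eps_n\lambda_n^{2k}\quad\text{for all }k.\label{ind2}
\end{align}
The constants $C(k,K)$ are taken nondecreasing in $K$, and they do not depend on $n$. The bound on the first term of \eqref{ind2} follows from \eqref{Ck}. Note that
\[
U_n=w+W^{(n)}\quad\text{for }s\geq s_*-9h_n.
\]
The final choice of parameters will also ensure $\nor{U_n-w}{C^2}\leq1$ at each step.

\medskip
\emph{Initialization.} For $s\geq s_*-2h_0$, \eqref{ind1} with $n=1$ follows from Proposition \ref{proppumps} if $\lambda_1$ is large. For $s\leq s_*-2h_0$, the last assertion of that proposition shows that $U_1$ and $f$ tend to $0$ along our sequence, once $\lambda_1$ and $K_1$ are fixed. So \eqref{ind1} holds for all terms of the sequence but finitely many.

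\medskip
\emph{Induction step.} We drop the index $n$ from the parameters, the cutoffs and $W^{(n)}$. Let $\Omega=\{s\leq s_*-6h\}$. By \eqref{ind2} for the earlier steps and the last assertion of Proposition \ref{proppumps},
\[
\nor{U_n}{C^k([0,T]\times\Omega)}\leq C'(k,K)\,\lambda_{n-1}^{2k}.
\]
Extend the restrictions to $\Omega$ of $U_n$ and of $P(U_n)-f$ to the whole sphere, and apply Lemma \ref{lemcauchy} with $\Theta=\lambda_{n-1}^6$. Since $Q\geq10^4$, we have $\Theta^6\leq\Lambda^{1/2}$. We obtain $r$ such that
\[
P(U_n+r)=f\ \text{ on }[0,T]\times\Omega,\qquad \nor{r}{C^0}\leq C\eps^M,\qquad\nor{r}{C^k}\leq C''(k,K)\Lambda^{k/2}.
\]
Let $r^\flat$ be a smoothing of $r$ at the scale $\Lambda^{-1}$, with the usual properties
\[
\|r^\flat\|_{C^k}\leq C_k\Lambda^k\nor{r}{C^0},\qquad \|r-r^\flat\|_{C^4}\leq C_k\Lambda^{4-k}\nor{r}{C^k}\quad(k\geq4).
\]
Then $r^\flat$ is slow of size $\eps^M$, with constants that do not depend on those of the earlier steps. Taking $k$ large in terms of $K$, we also get $\|r-r^\flat\|_{C^4}\leq\eps^{N_1}$ for $\lambda$ large.

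Set
\[
\phi=\chi r^\flat+\chi'W^{(n+1)},\qquad \widehat U=U_n+\phi.
\]
The layer lies in $s\leq s_*-6h_{n+1}$, where all the derivatives of $W^{(n+1)}$ are $O(\eps_{n+1})$. Since $\eps_{n+1}\leq\eps^Q\leq\eps^M$, the function $\phi$ is slow of size $\eps^M$ on the layer. It vanishes on the cells. Hence
\[
f'=\chi''\big(P(w+W+\phi)-P(w+W)\big)
\]
is slow of size $\lambda\eps^M$. Let $v$ be given by Proposition \ref{proplayer} for $\phi$ and $f'$, and set $V_n=\chi r^\flat+v$. Then \eqref{ind2} holds, $U_{n+1}=\widehat U+v$, and
\[
P(U_{n+1})-f=\Phi(v)+\chi''\big(P(w+W)-P(w)\big)+(1-\chi'')\big(P(\widehat U)-f\big).
\]
The first two terms are expansions of size $\eps^{N_1}$. On the support of the third, either $s\leq s_*-8h$ and $\widehat U=U_n+r^\flat$, or $s\geq s_*-2h$ and $\widehat U=w+W^{(n+1)}$. We use the bound on $r-r^\flat$ in the first region, and Proposition \ref{proppumps} in the second. Altogether,
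\[
\nor{P(U_{n+1})-f}{C^2}\leq C\lambda^5\eps^{N_1}\leq\eps^{2QM}\leq\eps_{n+1}^M
\]
for $\lambda$ large, since $K_{n+1}\leq2K$. This is \eqref{ind1} at rank $n+1$.

\medskip
\emph{Choice of the parameters.} The $n$-th step only requires $\lambda_n\geq\lambda_*(K_n)$, for some function $\lambda_*$. We may assume that $\lambda_*(K)\geq C(k,K)$ for all $k\leq K$. Choose $k_0\geq2$ and $0<\eta<1$ such that $\mathcal U$ contains the ball of radius $2\eta$ for the $C^{k_0}$ norm. Take $K_1\geq\max(4J+1,2k_0+2)$, and then $\lambda_1\geq\lambda_*(K_1)$ so large that $\sum_{n\geq1}\lambda_n^{-1}<\eta$. Put $K_{n+1}=K_n+1$ if $\lambda_{n+1}\geq\lambda_*(K_n+1)$, and $K_{n+1}=K_n$ otherwise.

Then $K_n\to\infty$, and the right-hand side of \eqref{ind2} is at most $\lambda_n^{-1}$ as soon as $K_n\geq2k+2$. So $\nor{U_n-w}{C^{k_0}}<\eta$ at each step, and $U_n$ converges in $\Sm$. The limit $u$ satisfies $P(u)=f$, and $u=w$ for $s\geq s_*$. It belongs to $\mathcal U$ when $\nor{w}{C^{k_0}}<\eta$.
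\end{proof}

\section{Confined solutions and necessity of great circles}

We use the observability theorem of G. Lebeau \cite{Lebeau}, in its internal form (see also \cite{DGL}). If $a\in C^\infty(S^3)$ is real and every great circle meets $\{a\neq0\}$, then for every $T>0$ there is $C$ such that
\begin{equation}\label{obs}
\nor{\varphi}{L^2}^2\leq C\int_0^T\nor{ae^{it\Delta}\varphi}{L^2}^2dt\quad\text{for all }\varphi\in L^2(S^3).
\end{equation}

\begin{lemma}\label{lemrest}
Let $0<T_1<T$, let $\overline\omega\neq S^3$, and let $F\subset\omega$ have nonempty interior. Every neighborhood of $0$ in $\Sm$ contains a solution $w$ of \eqref{controlled}, with $g$ supported in $[0,T]\times F$, which vanishes for $t\leq T_1$ and is not identically zero outside $\omega$.
\end{lemma}

\begin{proof}
Let $g_0\geq0$ be smooth, nonzero and compactly supported in $]T_1,T[\times F$. Let $w$ be the solution with $g=\eta g_0$ and $w(0)=0$. As $\eta\to0$, $w/\eta$ converges in $\Sm$ to the solution $w_0$ of the linear problem. For $t$ near $T$, we have $w_0=e^{it\Delta}\varphi$ with $\int\varphi=-i\iint g_0\neq0$.

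Suppose that $w_0$ vanishes outside $\omega$ for these times. The map $t\mapsto e^{it\Delta}\varphi$ extends holomorphically to $\operatorname{Im}t<0$, so $e^{it\Delta}\varphi$ vanishes outside $\omega$ for all real $t$. This is impossible, because its mean over a period is a nonzero constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmconfine}]
For the first assertion, we may assume that $\omega$ is a thin tube, and we let $F$ be a smaller closed tube. Apply Lemma \ref{lemrest} on $[0,2T]$ with $T_1=T$, and then Theorem \ref{thmmain}. The free solution $u$ vanishes outside $\omega$ for $t\leq T$, but it is not identically zero on $[0,2T]$. By conservation of the $L^2$ norm, it is nonzero at all times.

For the second assertion, choose $a$ with $\{a\neq0\}=S^3\setminus\overline\omega$, and let $w$ be given by Lemma \ref{lemrest} with $T_1=T/2$. Suppose that a free solution $u$ equals $w$ outside $\omega$. Then $au=0$ on $[0,T/2]$. By \eqref{obs} and Duhamel's formula,
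\[
\nor{u(0)}{L^2}\leq C\nor{u}{L^\infty}^2\nor{u(0)}{L^2}.
\]
If $u$ lies in a small enough neighborhood $\mathcal U$ of $0$, this gives $u=0$. That contradicts the choice of $w$.
\end{proof}

\begin{remark}
In the second assertion, the theorem of Loyola quoted in the introduction excludes large smooth solutions $u$ as well.
\end{remark}

\begin{remark}
Suppose that the support of $a$ misses a great circle, and let $u$ be a nonzero free solution vanishing on $[0,T]\times\operatorname{supp}a$. Then $e^{-it}u$ solves the damped equation of \cite{Laurent}, and the feedback $a(1-\Delta)^{-1}a\,\partial_t$ applied to it is identically zero on $[0,T]$. Moreover, the unique continuation assumption of \cite{Laurent} fails for the set $\{a\neq0\}$, with the potentials $b_1=-|u|^2$ and $b_2=0$. On $S^3$, that assumption therefore implies that the closure of the control region meets every geodesic.
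\end{remark}

\appendix
\section{Smooth controls for smooth data}

Local controllability near $0$ is well known in a fixed Sobolev space \cite{DGL,Laurent}. We need it in $C^\infty$. We obtain this from the action of rotations, by a parameter argument in the manner of S. Angenent \cite{Angenent}.

\begin{lemma}\label{lemsmooth}
Let $T>0$ and let $F$ be a compact neighborhood of $\{x_4=0\}$. For $u_0,u_1$ near $0$ in $C^\infty(S^3)$, there is a solution $w\in\Sm$ of \eqref{controlled}, with $g$ supported in $[0,T]\times F$, such that $w(0)=u_0$ and $w(T)=u_1$. Moreover, $w\to0$ in $\Sm$ as $(u_0,u_1)\to0$.
\end{lemma}

\begin{proof}
Let $a$ be real, smooth, supported in $F$ and nonzero on $\{x_4=0\}$. By \eqref{obs}, the operator
\[
H_a=\int_0^Te^{-it\Delta}a^2e^{it\Delta}\,dt
\]
is invertible on $L^2$. For $O\in SO(4)$, we have $(H_a^{-1}\varphi)\circ O=H_{a\circ O}^{-1}(\varphi\circ O)$, and $H_{a\circ O}^{-1}$ depends smoothly on $O$. A function $\varphi$ belongs to $H^k$ if and only if $O\mapsto\varphi\circ O$ is $C^k$ with values in $L^2$. Hence $H_a$ is invertible on $H^2$.

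For $(u_0,a',\varphi)$ near $(0,a,0)$ in $(H^2)^3$, let $w$ solve $P(w)=a'^2e^{it\Delta}\varphi$ with $w(0)=u_0$. Then $w(T)\in H^2$ is a smooth function of these data, in the real sense. Its derivative in $\varphi$ at $(0,a,0)$ is $-ie^{iT\Delta}H_a$. The implicit function theorem gives a smooth, locally unique map $\varphi(u_0,u_1,a')$ for which $w(T)=u_1$, and $\varphi(0,0,a')=0$. By uniqueness, for $O$ near the identity,
\[
\varphi(u_0,u_1,a)\circ O=\varphi(u_0\circ O,\,u_1\circ O,\,a\circ O).
\]
If $u_0$ and $u_1$ are smooth, the right-hand side is smooth in $O$. Each of its derivatives at the identity tends to $0$ as $(u_0,u_1)\to0$ in $C^\infty$. So $\varphi(u_0,u_1,a)$ is smooth and tends to $0$ in $C^\infty$. The same follows for $w$, by the tame estimate and the equation.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Angenent} S. Angenent. Nonlinear analytic semiflows. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990), 91--107.

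\bibitem{BGT} N. Burq, P. G\'erard and N. Tzvetkov. An instability property of the nonlinear Schr\"odinger equation on $S^d$. \emph{Math. Res. Lett.} 9 (2002), 323--335.

\bibitem{Christ} M. Christ. Nonuniqueness of weak solutions of the nonlinear Schr\"odinger equation. Preprint, 2005.

\bibitem{DGL} B. Dehman, P. G\'erard and G. Lebeau. Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface. \emph{Math. Z.} 254 (2006), 729--749.

\bibitem{EP} A. Enciso and D. Peralta-Salas. Approximation theorems for the Schr\"odinger equation and quantum vortex reconnection. \emph{Comm. Math. Phys.} 387 (2021), 1111--1149.

\bibitem{FLL} S. Filippas, C. Laurent and M. L\'eautaud. Invisible solutions for Schr\"odinger and wave equations II. Geometric control. arXiv:2612.30996, 2026.

\bibitem{Kumanogo} H. Kumano-go. On an example of non-uniqueness of solutions of the Cauchy problem for the wave equation. \emph{Proc. Japan Acad.} 39 (1963), 578--582.

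\bibitem{Laurent} C. Laurent. Global controllability and stabilization for the nonlinear Schr\"odinger equation on some compact manifolds of dimension 3. \emph{SIAM J. Math. Anal.} 42 (2010), 785--832. arXiv:0903.1737.

\bibitem{LL} C. Laurent and C. Loyola. Global propagation of analyticity and unique continuation for semilinear conservative PDEs. \emph{Journ\'ees \'Equations aux d\'eriv\'ees partielles} (2025), Exp. III. arXiv:2602.11240.

\bibitem{Lebeau} G. Lebeau. Contr\^ole de l'\'equation de Schr\"odinger. \emph{J. Math. Pures Appl.} 71 (1992), 267--291.

\bibitem{LT} W. Littman and S. Taylor. Smoothing evolution equations and boundary control theory. \emph{J. Anal. Math.} 59 (1992), 117--131.

\bibitem{Loyola} C. Loyola. Unique continuation and stabilization for nonlinear Schr\"odinger equations under the Geometric Control Condition. arXiv:2510.14632, 2025.

\bibitem{Metivier} G. M\'etivier. Counterexamples to Holmgren's uniqueness for analytic non linear Cauchy problems. \emph{Invent. Math.} 112 (1993), 217--222.

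\bibitem{Nash} J. Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.} 63 (1956), 20--63.

\bibitem{Russell} D. L. Russell. A unified boundary controllability theory for hyperbolic and parabolic partial differential equations. \emph{Stud. Appl. Math.} 52 (1973), 189--211.

\bibitem{Sarychev} A. Sarychev. Controllability of the cubic Schroedinger equation via a low-dimensional source term. \emph{Math. Control Relat. Fields} 2 (2012), 247--270.

\bibitem{Seeley} R. T. Seeley. Extension of $C^\infty$ functions defined in a half space. \emph{Proc. Amer. Math. Soc.} 15 (1964), 625--626.

\bibitem{Shnirelman} A. Shnirelman. On the nonuniqueness of weak solution of the Euler equation. \emph{Comm. Pure Appl. Math.} 50 (1997), 1261--1286.

\end{thebibliography}
\end{document}
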